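# Perpetual Error Bounds for Discounted Decentralized POMDPs with Positive Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for discounted Dec-POMDPs are usually measured from time zero, so a controller that eventually acts arbitrarily can meet them. We ask whether finite memory can keep a team within $\varepsilon$ of optimal *at every time*, in expectation under the occupancy state it has reached. We study positive models, in which every state–observation transition has positive probability, and controllers with private but no shared randomness.

Suppose the $N\ge2$ agents can be ordered so that each can signal to the next through the dynamics. Almost every model with at least two actions and two observations per agent has this property. We show that $O(\varepsilon^{-N}\log^3(1/\varepsilon))$ bits of memory per agent then suffice, with a model-dependent constant, and that the exponent $N$ cannot be lowered over this class.

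Without signaling, finite memory can fail altogether. For every discount factor we give a positive two-agent model in which keeping the error below an absolute constant forces each agent to store at least $1.98t-2$ bits at time $t$, having observed only $2t$. No algorithm can distinguish such models from positive models that have an exactly optimal finite-state controller.

**Keywords:** decentralized stochastic control, error bounds, finite-state controllers, signaling.

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private observations. Solving them exactly is NEXP-complete over a finite horizon [2] and undecidable over an infinite one [11]. Practical methods therefore aim at controllers that use bounded memory and lose a bounded amount of value.

Dibangoye, Buffet and Charpillet [5] pursue this aim through occupancy states, which are distributions over hidden states and joint histories [4]. They select decision rules up to a tolerance $\alpha(t)$, merge similar private histories, and stop planning at a finite time $T$, after which the agents act at random. They close by asking how tolerances should be spread over time, and how few clusters of histories are needed.

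Discounting makes the behavior after time $T$ irrelevant to their bound. It matters a great deal to someone who is still running the system at that time. A guarantee that does not expire requires a small tolerance at every step. For a single agent with positive transitions this is cheap: by filter stability, a window of $O(\log(1/\varepsilon))$ recent actions and observations is enough (see [10]). This paper asks whether a team can likewise keep both its error and its memory bounded forever.

We prove three results for positive models and controllers without shared randomness.

1. **Signaling gives finite memory** (Theorem 1). If each agent can signal to the next in some order, then $O(\varepsilon^{-N}\log^3(1/\varepsilon))$ bits per agent keep the error below $\varepsilon$ at all times.
2. **Without signaling, almost no compression may be possible** (Theorem 2). In one fixed two-agent model, at one fixed tolerance, each agent needs at least $2^{1.98t-2}$ memory states for its $4^t$ observation histories. Whether finite memory suffices is undecidable.
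3. **The number of agents is the right exponent** (Theorem 3). For each $N\ge2$ and $\kappa>0$, some fixed model covered by Theorem 1 needs $\Omega(\varepsilon^{-N+\kappa})$ bits.

Both lower bounds use agents who are rewarded for forecasting each other's forecasts. Each forecast calls on a further old observation. Small errors in one round are corrected in the next, so the team cannot drift gradually toward simpler behavior.

Section 1 defines perpetual error bounds. Section 2 constructs the finite-state controllers. Section 3 treats teams that cannot signal, and Section 4 shows that the exponent is tight. Section 5 discusses earlier work and the limits of the results.

## 1 From Initial to Perpetual Error Bounds

This section introduces the model, the performance criterion and the signaling condition.

### 1.1 Dec-POMDPs, controllers and occupancy states

**Definition 1 (Dec-POMDP).** An $N$-agent Dec-POMDP is a tuple $(S,\{A^i\},\{Z^i\},p,r,b_0,\gamma)$. The state, action and observation sets are finite, $p(s',z\mid s,a)$ is the transition kernel, $r(s,a)\in[0,1]$ is the reward, $b_0$ is the initial state law, and $\gamma\in(0,1)$. The model is *positive* if $\eta=\min p(s',z\mid s,a)>0$.

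We write $H=1/(1-\gamma)$ and $r_t=r(s_t,a_t)$. Time starts at $0$, and the first observations arrive at time $1$.

**Definition 2 (Controller).** At time $t$, agent $i$ holds a memory state $m^i_t$ from a set of size $K^i_t$ and tosses fresh private coins $\omega^i_t$. Its action is a function of $(m^i_t,\omega^i_t)$, and $m^i_{t+1}$ is a function of $(m^i_t,\omega^i_t,z^i_{t+1})$. The agent *uses $\log_2K^i_t$ bits* at time $t$. The controller is *finite-state* if its memory sets, coin laws and functions do not depend on $t$.

The labels produced by any recursive clustering of private histories are memory states in this sense. Our lower bounds allow time-dependent controllers, so they give the agents a free common clock.

The private history $\theta^i_t$ lists all past actions, observations and coins of agent $i$, whether or not its controller remembers them. The *occupancy state* $\xi_t$ is the law of $(s_t,\theta^1_t,\dots,\theta^N_t)$.

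For any law $\xi$ of a state and $N$ private variables, let $V^*(\xi)$ be the optimal discounted return when each agent starts out knowing its own variable. Including coins in the histories does not affect $V^*(\xi_t)$. Indeed, given an agent's actions and observations, its coins are independent of the state and of the other histories.

### 1.2 Perpetual near-optimality

**Definition 3 (Perpetual error bound).** The *regret at time $t$* is
$$G_t=V^*(\xi_t)-\mathbb E\sum_{k\ge0}\gamma^kr_{t+k}.\tag{1}$$
A controller is *perpetually $\varepsilon$-optimal* if $G_t\le\varepsilon$ for every $t\ge0$.

The usual criterion is $G_0\le\varepsilon$. To relate the two, define the action-selection error
$$\alpha_t=V^*(\xi_t)-\mathbb E\,r_t-\gamma V^*(\xi_{t+1})\ge0.$$
This is the tolerance of [5], measured against $V^*$. Since $G_t=\alpha_t+\gamma G_{t+1}$,
$$\sup_t\alpha_t\le\sup_tG_t\le H\sup_t\alpha_t.$$
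A perpetual bound thus amounts to a tolerance that is uniform in time. An optimal policy has $G_t=0$ for all $t$.

These formulas define $G_t$ and $\alpha_t$ for any joint law $P$ of the variables involved, and always $G_t(P)\le H$. A *$T$-step plan for $\xi$* is a joint policy that maximizes the discounted reward over $T$ steps from $\xi$.

**Lemma 1.**

(a) $G_t(P)$ and $\alpha_t(P)$ are $2H$-Lipschitz in $P$ for the total variation distance.

(b) For any finite-valued random variable $W$, we have $G_t(P)\le\mathbb E\,G_t(P(\cdot\mid W))$.

(c) Let $\omega$ be a common seed, independent of the state and the private variables. Extending each private variable by a function of itself and $\omega$ leaves $V^*$ unchanged.

(d) If the team follows a $T$-step plan for $\xi_{t'}$ from time $t'$, then $G_t\le\gamma^hH$ for $t'\le t\le t'+T-h$, whatever it does afterwards.

*Proof.* The function $V^*$ is a supremum of linear functions with coefficients in $[0,H]$, so it is convex and $H$-Lipschitz. The reward terms are linear, and $1+\gamma H=H$. This gives (a) and (b).

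For (c), the seed can be fixed at its best value.

For (d), the rest of the plan is optimal from $\xi_t$ over the remaining steps, because a better remainder could otherwise be substituted. At least $h$ steps remain, and later rewards contribute between $0$ and $\gamma^hH$. ∎

By (d), a planner that always executes the first step of an $h$-step plan for the current occupancy state has $\alpha_t\le\gamma^hH$. Receding-horizon planning therefore gives perpetual bounds. The question is how much memory such bounds require.

### 1.3 Signaling

**Definition 4 (Signaling chain).** Agent $i$ *can signal to* agent $j$ if there are two joint action sequences $\mathbf a_0,\mathbf a_1$ of equal length, differing only in the actions of $i$, and a set $E$ of observation sequences of $j$, such that
$$\max_s\Pr(E\mid s,\mathbf a_0)<\min_s\Pr(E\mid s,\mathbf a_1).$$
The model is *chained* if the agents can be numbered so that each $i<N$ can signal to $i+1$.

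**Proposition 1.** Fix the state, action and observation sets, with all $|A^i|,|Z^i|\ge2$. The positive chained kernels form an open set of full Lebesgue measure.

*Proof.* Openness is clear, and almost every kernel is positive. Fix joint actions $a,a'$ that differ only for agent $i$, and an observation $z$ of agent $i+1$.

When $a$ is repeated, the probability that the $n$-th observation of agent $i+1$ equals $z$ converges, uniformly in the initial state. The limit is a nonconstant rational function of $p(\cdot\mid\cdot,a)$. The limits for $a$ and $a'$ involve disjoint variables, so they differ almost everywhere. Where they differ, long constant sequences satisfy Definition 4. ∎

To send a bit $b$ from $i$ to $i+1$, the team repeats $\mathbf a_b$, and the receiver compares the frequency of $E$ with a threshold. Only the sender needs to know $b$. By the Azuma–Hoeffding inequality, the error probability decays exponentially in the number of repetitions, conditionally on any past.

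Hence $\ell$ bits in total can be *relayed* along the chain, on a fixed schedule of $O(\ell\log(\ell/\nu))$ steps, with error probability at most $\nu$. Here and in Section 2, implicit constants depend only on the model.

## 2 Finite Memory through Signaling

This section builds a perpetually near-optimal finite-state controller for a positive chained model with $N\ge2$. The team periodically performs a short procedure after which the earlier past is nearly useless. The procedure is costly, so the agents first agree on a random phase for it. Each individual time step is then unlikely to be affected.

Fix $\nu\in(0,1/4]$. Choose $h,d=O(\log(1/\nu))$ with $\gamma^h\le\nu$ and $N(1-\eta)^d\le\nu$.

### 2.1 Renewing the occupancy state

We use a standard forgetting property of hidden Markov models [3].

**Lemma 2.** Let a fixed sequence of joint actions be played. Condition on $s_l$ and on the observations of some subset of the agents at steps $l+1,\dots,k$, where $k\ge l+d$. Changing $s_l$ changes the conditional law of $s_{l+d}$ by at most $(1-\eta)^d$ in total variation.

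*Proof.* The conditioned states form a Markov chain. Its transition probabilities have the form
$$\frac{p'(s'\mid s)\,\beta(s')}{\sum_{s''}p'(s''\mid s)\,\beta(s'')}.$$
Here $p'(s'\mid s)\in[\eta,1]$ is the probability of $s'$ together with the next conditioned observations, and $\beta(s')$ is the likelihood of the later ones. The ratio is at least $\eta\beta(s')/\sum_{s''}\beta(s'')$ for every $s$. Each step therefore contracts total variation by the factor $1-\eta$. ∎

Suppose the team repeats one fixed joint action for $k=Nd$ steps. For this discussion, index the states by $s_0,\dots,s_k$. Split the observations of agent $i$ during these steps as $o^i=(e^i,f^i)$, where $e^i$ consists of the first $(i-1)d$ of them. Thus $o^1=f^1$. Put $f^{N+1}=s_k$.

For $2\le i\le N+1$ there is a kernel $Q_i$, not depending on $s_0$, such that
$$\big\|\Pr(f^i\in\cdot\mid s_0,o^1,\dots,o^{i-1})-Q_i(\cdot\mid f^1,\dots,f^{i-1})\big\|_{TV}\le(1-\eta)^d.\tag{2}$$
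To see this, let $l=(i-2)d$. The observations of agents $1,\dots,i-1$ after step $l$ are contained in $f^1,\dots,f^{i-1}$. Given these observations, $f^i$ depends on what happened up to step $l$ only through $s_l$, and on $s_l$ only through $s_{l+d}$. Define $Q_i$ by setting $s_l$ to a fixed state, and apply Lemma 2.

**Definition 5 (Renewal).** A renewal with parameter $T$ has three parts.

1. The team repeats the fixed joint action for $Nd$ steps.
2. For $i=1,\dots,N-1$ in turn, agent $i$ relays $f^i$ and its estimates of $f^1,\dots,f^{i-1}$ to agent $i+1$. The total error probability is at most $\nu$.
3. For $T$ steps, each agent executes its part of the plan $\pi_f$, where $f$ is its estimate of $f^1$.

The plan $\pi_f$ is defined through a *reference process*. Set $f^1=f$, draw $f^2,\dots,f^N,s_k$ from the kernels $Q_i$, give $f^i$ to agent $i$, and run part 2. Then $\pi_f$ is a $T$-step plan for the resulting occupancy state. The reference process continues with every agent following $\pi_f$.

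Parts 1 and 2 take $n_0=O(\log^2(1/\nu))$ steps. A renewal uses nothing observed before it began.

**Lemma 3.** Condition on any trajectory up to the start of a renewal. Then $G_t\le5\nu H$ at each time $t$ in part 3 with at least $h$ steps remaining.

*Proof.* By Lemma 1(b), we may also condition on $f^1=f$. Generate $f^2,e^2,\dots,f^N,e^N,s_k$ in this order from their conditional laws. Replace the conditional law of each $f^i$, for $2\le i\le N+1$, by $Q_i$, and keep those of the $e^i$. By (2), this changes the law of the process by at most $\nu$.

After the replacement, $(f^2,\dots,f^N,s_k)$ has the reference law. Since the $Q_i$ do not involve the $e^j$, we can generate the $e^j$ last. Thus $e^i=g^i(f^1,\dots,f^i,\omega)$ for suitable functions $g^i$ and an independent seed $\omega$.

Now take the reference process and extend the history of agent $i$ by two items. One is its fixed history from before the renewal. The other is $g^i$ evaluated at $\omega$ and at the agent's own estimates of $f^1,\dots,f^i$. By Lemma 1(c) and (d), this process has $G_t\le\nu H$.

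It can be coupled with the modified process so that the two coincide unless the relay fails. It is therefore within $2\nu$ of the true process, and Lemma 1(a) completes the proof. ∎

### 2.2 Agreeing on a random phase

Set $L=\lceil(n_0+h)/\nu\rceil$. The agents need a common random residue modulo $L$. Sending it at a fixed time could cause a large regret at that time, so they rely on chance meetings.

**Lemma 4.** There is a policy for the first $t^*=O(\nu^{-N}\log^3(1/\nu))$ steps with the following properties.

(a) $\alpha_t\le(2N+1)\nu H$ for all $t<t^*$.

(b) At time $t^*$, each agent $i$ holds a number $J^i\in\{0,\dots,L-1\}$. The number $J^1$ is uniform, and all the $J^i$ agree with probability at least $1-\nu$.

*Proof.* Agent 1 draws $J^1$ at the start. Put
$$B=\lceil2\nu^{-N}\ln(2/\nu)\rceil,\qquad \ell=\lceil\log_2(2BNL/\nu)\rceil.$$
We use $B$ blocks of length $n=O(\ell\log\ell)$. Each is long enough to relay an $\ell$-bit word along the whole chain with error probability at most $1/2$. Let $t^*=Bn$.

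The blocks are designed one after another. For each block, first fix an $(n+h)$-step plan for the true occupancy state at its start. Then choose words $c_0,\dots,c_{L-1}\in\{0,1\}^\ell$ as described below.

At the start of the block, each agent independently *volunteers* with probability $\nu$. Agents who do not volunteer follow the plan. Volunteers follow the relay schedule: agent 1 sends $c_{J^1}$, and each later agent forwards the word it decoded. The first time an agent $i\ge2$ volunteers and decodes a word $c_m$ of the current block, it sets $J^i=m$. If this never happens, it sets $J^i=0$.

Call it a *false match* if a volunteer decodes $c_m$ for some $m\ne J^1$. Draw the words independently and uniformly. Given $J^1=j$, the play in the block depends on the words only through $c_j$. The expected number of false matches is thus at most $NL2^{-\ell}$. Fix words that achieve this bound. Over all blocks, a false match then has probability at most $\nu/2$.

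Conditionally on any past, all agents volunteer and the relay succeeds with probability at least $\nu^N/2$. This fails in every block with probability at most $(1-\nu^N/2)^B\le\nu/2$. One success, together with the absence of false matches, gives agreement. This proves (b).

Up to the end of any given block, the process is within $N\nu$ of the one in which everybody follows that block's plan. In the latter, $\alpha_t\le G_t\le\nu H$ throughout the block. Lemma 1(a) gives (a). ∎

### 2.3 The controller and its error bound

**Theorem 1.** Every positive chained Dec-POMDP with $N\ge2$ agents has, for each $\varepsilon\in(0,1/2]$, a perpetually $\varepsilon$-optimal finite-state controller that uses $O(\varepsilon^{-N}\log^3(1/\varepsilon))$ bits per agent. The implicit constant depends only on the model. For rational data, the controller can be computed.

*Proof.* Take $\nu=\varepsilon/((2N+8)H^2)$ and begin with the policy of Lemma 4. Let $E_j$ be the event that every $J^i$ equals $j$. Fix a $j$-step plan for the occupancy state at time $t^*$ conditioned on $E_j$.

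From time $t^*$, agent $i$ follows its part of the plan with $j=J^i$. It then performs renewals with $T=L-n_0$, one after another, forever.

Let $t\ge t^*$. Call $j$ *bad for $t$* if $t-t^*-j$ is congruent modulo $L$ to one of $-h,\dots,n_0-1$. Apply Lemma 1(b), conditioning on which event $E_j$ holds, if any. There are three cases.

- No $E_j$ holds. This has probability at most $\nu$.
- Some $E_j$ with $j$ bad for $t$ holds. Since $\Pr(E_j)\le1/L$, this has probability at most $(n_0+h)/L\le\nu$.
- Any other $E_j$ holds. The conditional regret is then at most $5\nu H$, by Lemma 1(d) before the first renewal and by Lemma 3 afterwards.

Hence $G_t\le7\nu H$. For $t<t^*$, the recursion $G_t=\alpha_t+\gamma G_{t+1}$ gives
$$G_t\le(2N+1)\nu H^2+7\nu H\le\varepsilon.$$

Until its first renewal, an agent stores its whole history. Afterwards it stores only its history since the current renewal began. The length of the stored history serves as a clock. This is a finite-state controller with $O(t^*+L)$ bits. The signaling sequences, plans and words can all be found by exhaustive search. ∎

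With two agents, signaling in either direction is enough. A positive two-agent model can thus defeat finite memory only if neither agent can signal to the other.

## 3 Unbounded Memory without Signaling

This section constructs positive models in which every perpetually near-optimal team simulates a prescribed counter machine. The simulation uses old observations as its storage.

### 3.1 A weakly correlated observation process

Let $\Sigma=\{-3,-1,1,3\}$. Let $v$ be the odd permutation-valued map on $\Sigma$ given by
$$v(1)=3,\qquad v(3)=-1,\qquad v(-x)=-v(x).$$
For uniform $x\in\Sigma$, the functions $x$, $v(x)$, $xv(x)$, $x^2v(x)$ and $xv(x)^2$ have mean $0$. The functions $x^2$ and $v(x)^2$ have mean $5$.

Fix a rational $\tau\in(0,1/2]$ and put $\rho=\tau^2/250\le10^{-3}$. Let $w_0,w_1,\dots$ be the Markov chain of *letters* with $w_0$ uniform and
$$\Pr(w_{j+1}=y\mid w_j=x)=\tfrac14\big(1+\rho\,v(x)\,y\big).\tag{3}$$
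At time $t\ge1$, agent 1 observes $w_{2t-1}$ and agent 2 observes $w_{2t}$. Write $X^1$ for the sequence of odd-indexed letters and $X^2$ for the even-indexed ones, including the unobserved $w_0$.

Given $X^i$, the letters of the other parity are independent. Each such letter $w_j$ has density
$$\varphi_j(x)=\big(1+\rho\,v(w_{j-1})\,x\big)\big(1+\rho\,v(x)\,w_{j+1}\big)$$
with respect to the uniform law, the first factor being absent for $j=0$. These functions have mean $1$ whatever the neighboring letters are, so each $X^i$ is an independent uniform sequence. Moreover $|\varphi_j-1|\le19\rho$, and
$$\mathbb E[v(w_j)\mid X^i]=5\rho\,w_{j+1},\qquad \mathbb E[w_j\mid X^i]=5\rho\,v(w_{j-1}),\tag{4}$$
the second identity holding for $j\ge1$. Thus forecasting $v(w_j)$ reveals the next letter, and forecasting $w_j$ reveals the previous one.

The next lemma says that rare events of the two agents seldom coincide.

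**Lemma 5.** For $i=1,2$, let the event $F^i$ be determined by $X^i$ and independent private randomness. Then
$$\Pr(F^1\cap F^2)\le\big(\Pr(F^1)\Pr(F^2)\big)^{1/(1+\tau)}.$$

*Proof.* Let $T_\tau$ be the noise operator on the uniform cube $\{\pm1\}^n$, which multiplies each character of degree $k$ by $\tau^k$. The two-function hypercontractivity theorem [15, Section 10.1] states that
$$\mathbb E[f\cdot T_\tau g]\le\|f\|_{1+\tau}\|g\|_{1+\tau}.$$

Put $f=\Pr(F^1\mid X^1)$ and $g=\Pr(F^2\mid X^2)$. By approximation, we may assume that they depend only on $w_0,\dots,w_{2m}$. The odd letters $x$ and even letters $y$ in this range have joint density $\Phi(x,y)=\prod_{j\text{ odd}}\varphi_j(x_j)$.

Identify $\Sigma$ with $\{\pm1\}^2$, and let $\psi_j=T_\tau^{-1}\varphi_j$. Each $\psi_j$ has mean $1$. Since $\varphi_j$ has three nonconstant Fourier coefficients, each of size at most $19\rho$, we have $\psi_j\ge1-57\rho/\tau^2>0$.

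Let $\Psi(x,y)=\prod_{j\text{ odd}}\psi_j(x_j)$. With $T_\tau$ acting on $x$ and uniform averages, we have $T_\tau\Psi=\Phi$ and $\mathbb E_x\Psi=1$. Also $T_\tau\mathbb E_y\Psi=\mathbb E_y\Phi=1$, so $\mathbb E_y\Psi=1$ because $T_\tau$ is injective.

Consequently $\tilde g(x)=\mathbb E_y[\Psi(x,y)g(y)]$ takes values in $[0,1]$ and has the same mean as $g$. Finally,
$$\Pr(F^1\cap F^2)=\mathbb E_x[f\cdot T_\tau\tilde g]\le\|f\|_{1+\tau}\|\tilde g\|_{1+\tau}\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\tau)}.\qquad∎$$

### 3.2 Forecasting models

For a triple $x=(x_0,x_1,x_2)$, let $\mathrm{eq}(x)$ record which of $x_1,x_2$ equal $x_0$.

A *head automaton* has a finite state set $Q$ with a start state $q_0$ and a distinct state $\mathsf{halt}$. It has three heads, whose positions start at $\sigma_0=(0,0,0)$. While $q_n\ne\mathsf{halt}$, it proceeds by
$$\sigma_{n+1}=\sigma_n+\mathrm{dir}(q_n),\qquad q_{n+1}=\mathrm{next}\big(q_n,\mathrm{eq}(\sigma_n)\big),$$
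where $\mathrm{dir}(q)\in\{\pm1\}^3$.

Such an automaton simulates a two-counter machine started with empty counters. Counter $k\in\{1,2\}$ is half the distance by which head $k$ leads head $0$. Each instruction takes three stages. In the first two, all heads move right and $\mathrm{eq}$ supplies the zero tests. The third stage performs the update:

- To increment counter $k$, head $k$ moves right and the other heads move left.
- To decrement counter $k$, head $k$ moves left and the other heads move right.
- Otherwise, all heads move right.

We only use automata of this form. After stage $0$, all positions are at least $1$. At stage $n$, all positions are at most $n$ and have the parity of $n$. If the machine never halts, head $0$ visits each position $j\ge1$ at some stage between $j$ and $3j$.

**Scores.** Both agents have action set $Q\times\Sigma^3$. Put $\mathsf{stop}=(\mathsf{halt},1,1,1)$. An action $a=(q,x)$ is scored against an earlier action $a'=(q',x')$ of the partner. If $q'=\mathsf{halt}$, let $u(a,a')=\mathbf 1[a=\mathsf{stop}]$. Otherwise let
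$$u(a,a')=\mathbf 1\big[q=\mathrm{next}(q',\mathrm{eq}(x'))\big]-\sum_{k:\,\mathrm{dir}_k(q')=+1}\Big(x_k-\frac{v(x'_k)}{5\rho}\Big)^2-\sum_{k:\,\mathrm{dir}_k(q')=-1}\Big(v(x_k)-\frac{x'_k}{5\rho}\Big)^2.$$
All scores lie in an interval of length $U=1+3(3+3/(5\rho))^2$, which depends only on $\tau$.

Choose a delay $D\ge100$ with $\gamma^DU\le1/40$. The payoff at time $t$ is
$$R(a_{t-D},a_t)=u(a^1_t,a^2_{t-D})+u(a^2_t,a^1_{t-D}).$$
The virtual actions at times $-D,\dots,-1$ are all $\mathsf{stop}$, except that $a^2_{1-D}=(q_0,w_0,w_0,w_0)$.

**A positive realization.** A state is a tuple $(c,\bar a_1,\dots,\bar a_D)$ consisting of a letter and $D$ joint actions. Under joint action $a$, a transition has two steps.

1. Draw $z^1=x$ with probability $\frac14(1+2\rho v(c)x)$. Then draw $z^2=y$ with probability $\frac14(1+\rho v(x)y)$.
2. Form $(y,a,\bar a_1,\dots,\bar a_{D-1})$. Independently replace its first coordinate by a uniform value with probability $1/2$, and each other coordinate by a uniform value with probability $1/(2D)$. The result is the new state.

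Every transition has positive probability. Under $b_0$, the letter $c$ is $w_0$ after one round of its noise, and $\bar a_l$ is $a_{-l}$ after $l$ rounds of its noise. Averaging over the noise in $c$ shows that the observations follow (3), regardless of the actions.

Given all letters and actions, $\bar a_D$ at time $t$ is a copy of $a_{t-D}$ with probability $\lambda=(1-1/(2D))^D\ge1/2$, and is uniform otherwise. Let $\bar R(a)$ be the uniform average of $R(\cdot,a)$. The reward
$$\big(R(\bar a_D,a)-(1-\lambda)\bar R(a)\big)/\lambda$$
then has conditional mean $R(a_{t-D},a_t)$, and its values lie in an interval of length $6U$.

Dividing by $6U$ and shifting gives rewards in $[0,1]$. We call the resulting positive Dec-POMDP the *forecasting model* of the machine. Its regrets are those for the payoffs $R$, divided by $6U$.

### 3.3 Self-correction

Assign stage $n$ of the automaton to time $1+(n-1)D$. Odd stages belong to agent 1 and even stages to agent 2.

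**Definition 6 (Script).** At stage $n$, up to and including the halting stage, the responsible agent plays
$$\big(q_n,\ w_{\sigma_{n,0}},\ w_{\sigma_{n,1}},\ w_{\sigma_{n,2}}\big).$$
All other actions are $\mathsf{stop}$. We write $\hat a^i_t$ for the scripted action of agent $i$ at time $t$.

Stage $0$ is the special virtual action. At each stage $n\ge1$, the three letters have the agent's parity and indices in $[1,n]$, so the agent has observed them. The script is therefore a policy. Below, $-i$ denotes the partner of agent $i$.

**Lemma 6.** For $t\ge0$, given $X^i$, every action $a\ne\hat a^i_t$ satisfies
$$\mathbb E\big[u(\hat a^i_t,\hat a^{-i}_{t-D})-u(a,\hat a^{-i}_{t-D})\ \big|\ X^i\big]\ge1/10.$$

*Proof.* If $\hat a^{-i}_{t-D}$ has state $\mathsf{halt}$, the difference equals $1$. Otherwise it is the action of some stage $n$, and the score is a sum over the four coordinates of $a=(q,x)$.

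Consider head $k$, at position $j=\sigma_{n,k}$. By (4), the conditional mean of its squared term is a constant plus $(x_k-w_{j+1})^2$ for a right move. For a left move it is a constant plus $(v(x_k)-v(w_{j-1}))^2$. The scripted letter therefore beats every other letter by at least $4$.

Given $X^i$, the partner's letters at distinct positions are independent, and each takes any given value with probability at most $0.255$. So the equality pattern of its three letters is $\mathrm{eq}(\sigma_n)$ with probability at least $0.745^2>0.55$. The scripted state earns at least $0.55$ in expectation, and any other state earns at most $0.45$. ∎

For an arbitrary policy, let $\delta^i_t=\Pr(a^i_t\ne\hat a^i_t)$. This is zero for $t<0$.

**Lemma 7.** The script is optimal.

*Proof.* Observations do not depend on actions, so $a^i_t$ is a function of $X^i$ and the coins of agent $i$. Lemma 6 gives
$$\mathbb E\,u(a^i_t,a^{-i}_{t-D})\le\mathbb E\,u(\hat a^i_t,\hat a^{-i}_{t-D})-\delta^i_t/10+U\delta^{-i}_{t-D}.$$
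Sum over $i$ and $t$ with weights $\gamma^t$, and use $\gamma^DU<1/10$. ∎

The key step is that errors do not accumulate. Up to the current regret, the error probability is squared in each round.

**Lemma 8.** Let $C=2(40U)^4$. For every policy, every agent $i$ and every $t\ge0$,
$$\delta^i_t\le C\big((\delta^{-i}_{t-D})^2+G_t\big).\tag{5}$$

*Proof.* Consider the following continuation from $\xi_t$. Agent $i$ plays $\hat a^i_t$ at time $t$, and then proceeds as if it had played $a^i_t$. Nothing else changes, because observations do not depend on actions. Only two scores are affected: that of agent $i$ at time $t$, and that of its partner at time $t+D$. Thus
$$6U\,G_t\ge\mathbb E\Delta-\gamma^DU\delta^i_t,\qquad\text{where }\Delta=u(\hat a^i_t,a^{-i}_{t-D})-u(a^i_t,a^{-i}_{t-D}).$$

Let $F$ be the event $a^{-i}_{t-D}\ne\hat a^{-i}_{t-D}$. Put $\beta=1/(40U)$, and let $F'$ be the event $\Pr(F\mid X^i)>\beta$. Condition on $X^i$ and the coins of agent $i$.

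- If $a^i_t=\hat a^i_t$, then $\Delta=0$.
- If $a^i_t\ne\hat a^i_t$ and $F'$ fails, Lemma 6 shows that the conditional mean of $\Delta$ is at least $1/10-2U\beta=1/20$.
- In every case, $\Delta\ge-U$.

Hence $\mathbb E\Delta\ge\delta^i_t/20-2U\Pr(F')$. Since $\gamma^DU\le1/40$,
$$\delta^i_t\le240U\,G_t+80U\Pr(F').$$

The event $F$ depends on the partner's letters and coins, and $F'$ depends on $X^i$. Lemma 5 and $\tau\le1/2$ give
$$\beta\Pr(F')\le\Pr(F\cap F')\le\big(\Pr(F)\Pr(F')\big)^{2/3}.$$
So $\Pr(F')\le\beta^{-3}\Pr(F)^2$, and (5) follows. ∎

### 3.4 Memory bounds and undecidability

Put $\varepsilon_0=1/(4C^2)$, which depends only on $\tau$.

**Lemma 9.** Suppose the machine never halts, and a controller has $G_{t'}\le\varepsilon_0$ for all $t'\le6Dt$. Then each agent uses at least $1.98t-2$ bits at time $t$.

*Proof.* Induction with (5) gives $\delta^i_{t'}\le1/(2C)<10^{-4}$ for both agents and all $t'\le6Dt$.

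Fix agent $i$. Let $I$ be the set of indices $j$ of its parity with $t/D+1<j\le2t$. Then
$$|I|\ge t-t/(2D)-1\ge0.995t-1.$$
The agent has observed the letters $(w_j)_{j\in I}$ by time $t$. Since head $0$ visits $j$ between stages $j$ and $3j$, the script outputs each of them at a time in $(t,6Dt]$.

Let $W$ collect the agent's observations after time $t$ and its coins from time $t$ on. Its later actions are functions of $(m^i_t,W)$. Each $w_j$ with $j\in I$ can therefore be predicted from $(m^i_t,W)$ with error probability below $10^{-4}$. By Fano's inequality, its conditional entropy is below $0.002$ bits.

Given $W$ alone, these letters are independent and uniform, with $2$ bits each. Hence
$$\log_2K^i_t\ge1.998\,|I|\ge1.98t-2.\qquad∎$$

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that the following hold for every $\gamma\in(0,1)$.

(a) There is a positive two-agent Dec-POMDP with discount $\gamma$ and four observations per agent in which every perpetually $\varepsilon_0$-optimal controller uses at least $1.98t-2$ bits per agent at every time $t$.

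(b) If $\gamma$ is rational, no algorithm can distinguish the following two kinds of rational positive two-agent models with discount $\gamma$: those with an exactly optimal finite-state controller, and those satisfying the lower bound in (a).

*Proof.* Take $\tau=1/2$. If the machine never halts, Lemma 9 applies for every $t$. This proves (a).

If the machine halts, the script plays $\mathsf{stop}$ from some time on. It is then a finite-state controller, and it is optimal by Lemma 7. The forecasting model is computable from the machine. Halting of two-counter machines started with empty counters is undecidable [13], which proves (b). ∎

Part (a) applies to every optimal policy, and to the receding-horizon planner of Section 1.2 once its lookahead is long enough. It bounds memory regardless of how histories are clustered. In this model, a planner that keeps a bounded number of clusters must at some time accept an action-selection error above $\varepsilon_0/H$.

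## 4 Tightness of the Memory Exponent

This section shows that the chance meetings of Section 2.2 cannot be avoided in general. We add to a forecasting model a costly channel that works only when all agents use it at once.

**Theorem 3.** For every $N\ge2$, $\gamma\in(0,1)$ and $\kappa>0$, there is a positive chained $N$-agent Dec-POMDP in which every perpetually $\varepsilon$-optimal finite-state controller uses $\Omega(\varepsilon^{-N+\kappa})$ bits for some agent, as $\varepsilon\to0$.

*Proof.* Take the forecasting model of a non-halting machine, with $2\tau\le\kappa$, and call it the *base model*. Add agents $3,\dots,N$. Give every agent an extra action coordinate, its *switch*, with values in $\{\mathsf{off},0,1\}$. Give every agent an extra observed bit.

A *meeting* is a step at which no switch is off. After a meeting, the bit of each agent $i+1$ equals the switch of agent $i$ with probability $2/3$, independently, and the bit of agent 1 is uniform. After any other step, all bits are independent and uniform. The model is positive and chained.

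Each switch that is on costs $H+1$. Rewards are brought back into $[0,1]$ by a shift and a division by $\Lambda=1+N(H+1)$. We argue with the unscaled rewards, so the controller under study has regret at most $\varepsilon'=\Lambda\varepsilon$ at all times.

*Step 1: switches are rarely on.* From time $t$, let all agents run their controllers internally while keeping their switches off. This continuation can be coupled with the original one so that states and observations agree until the first meeting. It saves all switch costs. It loses at most $\gamma^kH$ in base rewards if that meeting occurs at time $t+k$. Therefore
$$\varepsilon'\ge\sum_{k\ge0}\gamma^k\Big((H+1)\sum_i\Pr(i\text{ on at }t+k)-H\Pr(\text{meeting at }t+k)\Big)\ge\sum_i\Pr(i\text{ on at }t).$$

*Step 2: the first meeting comes late.* Let $P^\circ$ be the law obtained when the extra bits are always independent and uniform. Let $M_t$ be the event that a meeting occurs before time $t$.

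The true law and $P^\circ$ agree up to and including the actions of the first meeting. They thus give $M_t$ the same probability $\mu_t$, and
$$P^\circ(i\text{ on at }t,\ M_t^c)\le\varepsilon'.\tag{6}$$

Let $\mathcal F^i$ be generated by all coins and extra bits of agent $i$, together with $X^i$ when $i\le2$. The switches of agent $i$ are $\mathcal F^i$-measurable. Under $P^\circ$, Lemma 5 applies to $\mathcal F^1$ and $\mathcal F^2$. The fields $\mathcal F^3,\dots,\mathcal F^N$ are independent of this pair and of each other.

Put $\beta=1/(2N+1)$. Let $T_i$ be the first time $t$ at which $P^\circ(M_t^c\mid\mathcal F^i)<\beta$. Let $O^i_t\in\mathcal F^i$ be the event that agent $i$ is on at time $t$ and $t<T_i$.

By (6), $P^\circ(O^i_t)\le\varepsilon'/\beta$. For $\varepsilon'\le\beta$, it follows that
$$P^\circ\Big(\bigcap_iO^i_t\Big)\le(\varepsilon'/\beta)^{N-2+2/(1+\tau)}\le\chi,\qquad\text{where }\chi=(\varepsilon'/\beta)^{N-2\tau}.$$

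Suppose the first meeting occurs at a time $t'<t$. Then either all events $O^i_{t'}$ hold, or some agent has $T_i\le t'$. In the second case, $T_i<t$ and $M_{T_i}$ fails. Since $T_i$ is $\mathcal F^i$-measurable, its definition gives
$$P^\circ(T_i<t,\ M_{T_i}^c)\le\beta P^\circ(T_i<t),\qquad(1-\beta)P^\circ(T_i<t)\le\mu_t.$$
Hence
$$\mu_t\le t\chi+\frac{N\beta}{1-\beta}\,\mu_t=t\chi+\frac{\mu_t}{2},$$
so $\mu_t\le2t\chi$.

*Step 3: until then, the team follows the script.* Under $P^\circ$, agents 1 and 2 form a controller for the base model, with the same memory sets and with the extra bits as private coins. Let $G^\circ_t$ be its regret there.

Its optimal continuation value exceeds that of the true process by at most $H\mu_t$. Indeed, the two processes agree up to time $t$ outside $M_t$, and keeping all switches off is allowed.

Its expected reward at time $t+k$ is at least that of the true process minus $\mu_{t+k}$. Therefore
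$$G^\circ_t\le\varepsilon'+H\mu_t+\sum_{k\ge0}\gamma^k\mu_{t+k}\le\varepsilon'+2\chi H(2t+H).$$

For small $\varepsilon$, this is at most $\varepsilon_0$ for all $t\le T=\lfloor\varepsilon_0/(16\chi H)\rfloor$. Lemma 9, applied at time $\lfloor T/(6D)\rfloor$, shows that agents 1 and 2 each use $\Omega(1/\chi)=\Omega(\varepsilon^{-N+\kappa})$ bits. ∎

## 5 Discussion, conclusion and future work

For positive Dec-POMDPs, a signaling chain lets a team keep both memory and error bounded forever. The worst-case cost in bits has exponent $N$ in $1/\varepsilon$. Without signaling, a team may have to remember almost everything it has seen. Signaling, usually regarded as a source of difficulty in decentralized control, is here what lets the agents forget together.

**Earlier error bounds.** The closest work is [5], from which we take the occupancy-state viewpoint and the per-step tolerances. Its guarantee concerns the return from time zero. So does the near-optimality of the finite controllers in [1]. Kao and Subramanian [9] bound the loss of a given compression over a finite horizon. Mrani-Zentar and Yüksel [14] prove near-optimality of finite local windows under a mixing condition. To our knowledge, no earlier work settles whether bounded memory permits a bound at all times for a team.

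Evaluating a loss at the time it is incurred follows the contemporaneous $\varepsilon$-equilibria of Mailath, Postlewaite and Samuelson [12]. Their notion is history by history and concerns unilateral deviations. Ours averages over histories and allows joint deviations. Under perfect monitoring, Kalai and Stanford [8] approximate subgame-perfect equilibria by finite automata.

**Earlier impossibility results.** The undecidability of discounted planning in [11] concerns exact thresholds. Feige and Shamir [6] simulate Turing machines with two provers and a finite-state verifier whose memory is reliable. Theorem 2 has a constant gap, and every coordinate of its hidden state is noisy.

**Borrowed ideas.** The regress of forecasts goes back to Townsend [16]. Giving alternate terms of a Markov chain to two players, so that beliefs of arbitrarily high order matter, is an idea of Gensbittel, Pęski and Renault [7], who use it for zero-sum games. Recursion (5) has the form of von Neumann's error suppression [17], with hypercontractivity in place of majority voting. Filter forgetting and random coding are classical.

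**Limits.** The lower bounds exclude shared randomness, such as the correlation device of [1], and this restriction matters. A shared random phase would replace Lemma 4 and reduce the bound of Theorem 1 to $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ bits. In a forecasting model, the agents could abandon the script together at a shared random time. Also, $\varepsilon_0$ is very small, the forecasting models have a state space exponential in $D$, and we make no claim of practical efficiency for Theorem 1.

Three questions remain open. The first is whether a correlation device gives finite memory in every positive model, chained or not. The second is which signaling patterns other than chains suffice when $N\ge3$. The third is whether Theorem 1 holds without positivity.
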